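# THE WORST-CASE COST OF A PRIMAL-DUAL PENALTY-BARRIER SUBPROBLEM IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the number of inner iterations that the primal-dual method of Forsgren and Gill needs on a linear program. The iteration starts on the penalty-barrier trajectory, the parameter $\mu$ is divided by a fixed factor, and damped Newton steps are taken for the new value, with one step length for the primal and dual variables. Let $m$ be the number of constraints and $\Lambda$ the norm of the initial equality multipliers. Backtracking on the augmented penalty-barrier function returns to a neighborhood of the trajectory in $O(\Lambda^2+m)$ iterations.

It is shown that no other choice of step lengths improves the exponent. For every $\epsilon\in(0,1]$ there are linear programs, with $\Lambda$ arbitrarily large and encoding length $(\log\Lambda)^{O(1/\epsilon)}$, on which every sequence of interior steps needs more than $\Lambda^{2-\epsilon}$ iterations to halve the residual. The iteration is therefore not polynomial, whatever merit function or line search is used. By contrast, $O(\Lambda+\sqrt m)$ Newton steps suffice if $\mu$ is reduced gradually.

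**Key words.** linear programming, primal-dual methods, interior methods, penalty methods, barrier methods, line search, lower bounds

**AMS subject classifications.** 65K05, 90C05, 90C51, 90C60

## 1. Introduction.

We consider line-search Newton methods for the linear program

$$
\text{LP}\qquad
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}}&&g^Tx\\
&\text{subject to}&&c_i(x)=0,\quad i\in\mathcal E,\\
&&&c_i(x)\ge0,\quad i\in\mathcal I,
\end{aligned}
$$

in which $c$ has $m$ affine components and a Jacobian $J$ of full column rank.

The penalty-barrier approach of Fiacco and McCormick [8] treats the equalities by a quadratic penalty and the inequalities by a logarithmic barrier, both governed by one parameter $\mu$. Forsgren and Gill [9] added a proximity term that makes each subproblem a minimization in the primal and dual variables together, and showed that the result is a merit function for the primal-dual Newton direction. Their function underlies later trust-region, regularized and shifted methods [10, 4, 11].

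The analysis in [9] concentrates on the inner iterations for a fixed $\mu$, and it gives no bound on their number. The search directions closely resemble those of polynomial methods for linear programming. One may therefore ask whether the method is polynomial on LP, and if not, whether a better merit function or line search would make it so. The answer to both questions is negative.

Fix $\kappa>1$. Suppose that the subproblem with parameter $\kappa\mu$ has been solved exactly, and let $\Lambda$ be the norm of its equality multipliers. We prove the following about the subproblem with parameter $\mu$.

- The line search of [9] solves it approximately in $O(\Lambda^2+m)$ iterations (Theorem 3.1).
- For rational $\kappa$ and $\mu$, there are problems of encoding length $(\log\Lambda)^{O(1/\epsilon)}$ that need more than $\Lambda^{2-\epsilon}$ iterations for *every* choice of step lengths (Theorem 4.6). As in [9], one step length is applied to both $x$ and $\lambda$. The steps need only keep the iterates interior. No descent condition, neighborhood or fraction-to-the-boundary rule is imposed.
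- The same reduction of the parameter can be made in $O(\Lambda+\sqrt m)$ unit Newton steps if it is made gradually (Theorem 3.2).

The second statement is the main result. With the first, it shows that the worst-case exponent is two and that the merit function of [9] already attains it. With the third, it shows that the best possible line search can need nearly the square of the number of steps that suffice to follow the trajectory.

The best-known lower bounds for interior methods are geometric. Deza, Nematollahi and Terlaky [7] bend the central path with exponentially many redundant constraints. Allamigeon et al. [1, 3] use coefficients of exponential length to force exponentially many segments in any polygonal curve near the path; see also [2]. Todd and Ye [19] give a cube-root bound in the dimension for long-step methods. These bounds are all compatible with polynomial complexity. Megiddo and Shub [14] obtain exponential behavior for continuous affine-scaling trajectories that start near the boundary. Wächter and Biegler [20] defeat every line search for a different class of methods, using a nonlinear equality constraint. In the positive direction, Pougkakiotis and Gondzio [18] prove a polynomial bound for a proximal method whose regularization is tied to the barrier parameter, under assumptions that bound the size of a primal-dual solution.

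Several ingredients below are known. The upper bounds adapt the standard large-update and short-step analyses [12, 17, 15]. Repeated folding by absolute values is the device of Ben-Tal and Nemirovski [5], and with one cell per layer the matrix $G$ of section 4.2 is, up to signs, that of Murty [16]. We also use the equivalence of complementarity problems and absolute value equations [13], and the symmetric form of quadratic programming duality [6]. What is added is a folding construction that no step lengths can circumvent, together with a bound on the sum of the squared steps.

Section 2 describes the method, and section 3 gives the upper bounds. The examples are constructed and analyzed in section 4. Section 5 discusses the scope of the result.

## 2. Background.

**2.1. Nomenclature.** Norms are Euclidean, $e$ is a vector of ones, and the subscripts $\mathcal E$ and $\mathcal I$ select subvectors. A pair $(x,\lambda)$ is *interior* if $c_{\mathcal I}(x)>0$ and $\lambda_{\mathcal I}>0$. The letter $C$ stands for positive constants that may change from one occurrence to the next. They depend only on $\kappa$ and, in section 3, on the parameters $\nu$ and $\tau$ below. Arithmetic is exact.

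**2.2. The primal-dual equations.** Let $F^\mu(x,\lambda)$ be the vector with components

$$
g-J^T\lambda,\qquad c_i(x)+\mu\lambda_i\ \ (i\in\mathcal E),\qquad c_i(x)\lambda_i-\mu\ \ (i\in\mathcal I).
$$

The interior zeros of $F^\mu$, for $\mu>0$, form the *trajectory*. With $\Delta c=J\Delta x$, Newton's equations are

$$
\begin{aligned}
J^T\Delta\lambda&=g-J^T\lambda,\\
\Delta c_i+\mu\Delta\lambda_i&=-(c_i+\mu\lambda_i),&&i\in\mathcal E,\\
\lambda_i\Delta c_i+c_i\Delta\lambda_i&=\mu-c_i\lambda_i,&&i\in\mathcal I.
\end{aligned}\tag{2.1}
$$

At an interior point, elimination of $\Delta\lambda$ leaves the matrix $J^TD^{-1}J$ with $D$ a positive diagonal. This matrix is positive definite, so (2.1) has a unique solution and there is no negative curvature. We use this solution without modification.

A *damped sequence* for $\mu$ is a sequence of interior points

$$
(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(\Delta x_k,\Delta\lambda_k),\qquad\alpha_k>0,
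$$

whose directions solve (2.1). We write $(x^0,\lambda^0)$ for the trajectory point with parameter $\kappa\mu$, and set $\Lambda=\|\lambda^0_{\mathcal E}\|$. A damped sequence that starts there satisfies $g=J^T\lambda$ throughout.

Dividing $x$ and the constant terms of $c$ by $\mu$ reduces everything below to the case $\mu=1$, without changing the multipliers or the step lengths. This normalization is used in the proofs.

**2.3. The merit function and the line search.** Let $\psi(w)=w-1-\ln w\ge0$. For $\nu>0$, the function proposed in [9] is

$$
M(x,\lambda)=g^Tx+\frac1{2\mu}\sum_{i\in\mathcal E}\big(c_i^2+\nu(c_i+\mu\lambda_i)^2\big)+\mu\sum_{i\in\mathcal I}\big(\nu\psi(c_i\lambda_i/\mu)-\ln c_i\big).
$$

Put $\phi(\alpha)=M(x+\alpha\Delta x,\lambda+\alpha\Delta\lambda)$ and fix $\tau\in(0,\frac12)$. Algorithm 3.1 of [9] takes the first of $\alpha=1,\frac12,\frac14,\dots$ that gives an interior point with

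$$
\phi(\alpha)\le\phi(0)+\tau\big(\alpha\phi'(0)+\tfrac12\alpha^2\min\{0,\phi''(0)\}\big).\tag{2.2}
$$

If $\mu=1$, the relation $g=J^T\lambda^0$ shows that $M$ differs by a constant from

$$
\frac12\sum_{i\in\mathcal E}\big((c_i+\lambda_i^0)^2+\nu(c_i+\lambda_i)^2\big)+\sum_{i\in\mathcal I}\big(\psi(c_i\lambda_i^0)+\nu\psi(c_i\lambda_i)\big).
$$

Hence the level sets of $M$ are compact sets of interior points, and

$$
M(x^0,\lambda^0)-\inf M\le(1+\nu)\big(\tfrac12(\kappa-1)^2\Lambda^2+m\psi(\kappa)\big).\tag{2.3}
$$

**2.4. The size of the multipliers.** Any two pairs with $J^T\lambda=J^T\bar\lambda=g$ satisfy

$$
(c(x)-c(\bar x))^T(\lambda-\bar\lambda)=0.\tag{2.4}
$$

Applied to $(x^0,\lambda^0)$ and an optimal pair $(x^*,\lambda^*)$, this gives $\lambda_{\mathcal E}^{0\,T}(\lambda^0_{\mathcal E}-\lambda^*_{\mathcal E})\le m$. Therefore

$$
\Lambda\le\|\lambda^*_{\mathcal E}\|+\sqrt m.\tag{2.5}
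$$

In our examples $\|\lambda^*\|$ exceeds $\Lambda$ by at most a polylogarithmic factor. The worst-case exponent is thus the same if it is measured against $\|\lambda^*_{\mathcal E}\|$.

## 3. Upper bounds.

**3.1. Backtracking on the merit function.** Away from the trajectory, each iteration decreases $M$ by a fixed amount.

**THEOREM 3.1.** *The damped sequence that starts at $(x^0,\lambda^0)$ and uses the line search (2.2) reaches a point with $\|F^\mu\|\le\mu/4$ in at most $C(\Lambda^2+m)$ iterations.*

*Proof.* For $i\in\mathcal I$ put $w_i=c_i\lambda_i$, $p_i=\Delta c_i/c_i$ and $q_i=\Delta\lambda_i/\lambda_i$, so that $w_i(p_i+q_i)=1-w_i$. Let $R=c_{\mathcal E}+\lambda_{\mathcal E}$. Differentiation and (2.1) give (cf. [9, Lemma 4.2])

$$
N:=-\phi'(0)=\|\Delta c_{\mathcal E}\|^2+\nu\|R\|^2+\sum_{i\in\mathcal I}\Big(w_ip_i^2+\nu\frac{(1-w_i)^2}{w_i}\Big),
$$

$$
\phi''(\alpha)=\|\Delta c_{\mathcal E}\|^2+\nu\|R\|^2+\sum_{i\in\mathcal I}\Big(\frac{(1+\nu)p_i^2}{(1+\alpha p_i)^2}+\frac{\nu q_i^2}{(1+\alpha q_i)^2}+2\nu w_ip_iq_i\Big).
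$$

The first formula implies $\sum w_i(p_i^2+q_i^2)\le CN$ and $1/w_i\le2+N/\nu$. Hence $\sum(p_i^2+q_i^2)\le CN(1+N)$. If $\alpha(1+N)$ is below a small constant, then the trial point is interior and $|\phi''|\le CN(1+N)$ on $[0,\alpha]$. For a still smaller constant, Taylor's theorem gives (2.2). The accepted step therefore decreases $M$ by at least $N/(C(1+N))$.

By (2.3), an iterate with $N\le\nu/32$ occurs within $C(\Lambda^2+m)$ iterations. There every $w_i\le2$, and $\|F^1\|^2=\|R\|^2+\|w-e\|^2\le2N/\nu\le1/16$. □

**3.2. Gradual reduction of the parameter.** For comparison, we record what the usual short-step argument gives.

**THEOREM 3.2.** *A point with $\|F^\mu\|\le\mu/4$ can be reached from $(x^0,\lambda^0)$ by at most $C(\Lambda+\sqrt m)$ interior unit Newton steps, with a parameter that decreases from $\kappa\mu$ to $\mu$.*

*Proof.* Suppose that for some $\bar\mu\in[1,\kappa]$ the current interior point satisfies

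$$
g=J^T\lambda,\qquad c_{\mathcal E}+\bar\mu\lambda_{\mathcal E}=0,\qquad\|w-\bar\mu e\|\le\bar\mu/4.\tag{3.1}
$$

By (2.4), $(\bar\mu\lambda_{\mathcal E}-\kappa\lambda^0_{\mathcal E})^T(\lambda_{\mathcal E}-\lambda^0_{\mathcal E})\le3\kappa m$, so $\|\lambda_{\mathcal E}\|\le C(\Lambda+\sqrt m)$. Solve (2.1) for $\mu_+=(1-\theta)\bar\mu$. Since $\Delta c^T\Delta\lambda=0$,

$$
\sum w_ip_iq_i=\mu_+\|\Delta\lambda_{\mathcal E}\|^2-\theta\bar\mu\lambda_{\mathcal E}^T\Delta\lambda_{\mathcal E}\ge-\frac{\theta^2\bar\mu^2\|\lambda_{\mathcal E}\|^2}{4\mu_+}.
$$

If $\theta(\Lambda+\sqrt m)$ is at most a small constant, then $\|w-\mu_+e\|\le\bar\mu/3$ and

$$
\sum w_i(p_i^2+q_i^2)=\sum\frac{(\mu_+-w_i)^2}{w_i}-2\sum w_ip_iq_i\le\frac{\bar\mu}4.
$$

Thus $|p_i|,|q_i|<1$, and the unit step is interior. The new products are $\mu_++w_ip_iq_i$, and $\sum w_i|p_iq_i|\le\bar\mu/8\le\mu_+/4$. So (3.1) holds for $\mu_+$ at the new point, and $\lceil\theta^{-1}\ln\kappa\rceil$ steps suffice. □

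## 4. A lower bound for all step lengths.

Let $\kappa$ be rational, let $P$ be a positive integer, and let $\ell$ be a power of two that is sufficiently large in terms of $\kappa$ and $P$. Define

$$
r=2^\ell,\quad L=5\ell,\quad\Gamma=\ell^2,\quad B=\Gamma^P,\quad K=B^3,\quad s=K/r,\quad h_i=(3/4)^ir.
$$

Note that $h_L\le1/r$, and that $K$ is polylogarithmic in $r$.

**4.1. A cascade of cells.** A *cell* is a pair of positive numbers $(\xi,\zeta)$. Its *input*, *output*, *product* and *gain* are

$$
u=\xi-\zeta,\qquad y=\xi+\zeta,\qquad w=\xi\zeta,\qquad\sigma=u/y.
$$

Thus $y=\sqrt{u^2+4w}$ is a smoothed absolute value of $u$, and $|\sigma|<1$.

The *cascade* consists of a scalar $t$ and $L+1$ layers of $K$ cells each. Let $Y_0=t$, and let $Y_i$ be the mean output of layer $i$. The input of cell $j$ in layer $i$ is required to be

$$
u_{ij}=Y_{i-1}-h_{ij},\tag{4.1}
$$

where the thresholds $h_{ij}$ are constants.

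In the initial state $(\xi^0,\zeta^0)$ we have $t=0$, and every product equals $\kappa$. For $i=1,\dots,L$ in turn, choose rational $\xi^0_{ij}$ so that the thresholds defined by (4.1) satisfy

$$
h_i+(2j-1)s\le h_{ij}\le h_i+2js,\qquad j=1,\dots,K.\tag{4.2}
$$

The map $\xi\mapsto\xi-\kappa/\xi$ increases from $-\infty$ to $\infty$. The required inputs have size $O(\ell r)$, because $Y_i\le Y_{i-1}+r+2\sqrt\kappa$. On this range the derivative of the map is $O(\ell^2r^2)$, so $O(\ell)$ bits suffice for each $\xi^0_{ij}$. In the last layer take $\zeta^0=(L+2)\kappa\hat r$, where $\hat r=r/(\kappa-1)$. This layer serves only to make the linear program feasible.

We write $v^+$ for the value of a quantity $v$ after a step, and $\delta v=v^+-v$. A *step* of the cascade with length $\alpha$ preserves (4.1) and satisfies

$$
\delta t=\alpha(r-t),\qquad\zeta\,\delta\xi+\xi\,\delta\zeta=\alpha(1-w)\quad\text{in every cell}.\tag{4.3}
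$$

It is *admissible* if all cells remain positive. The second equation gives

$$
\delta y=\sigma\,\delta u+\rho,\qquad\text{where }\ \rho=2\alpha(1-w)/y,\tag{4.4}
$$

$$
\delta w=\alpha(1-w)+\tfrac14\big((\delta y)^2-(\delta u)^2\big).\tag{4.5}
$$

Since $\delta u=\delta Y_{i-1}$ in layer $i$, the step is determined layer by layer, and all increments are proportional to $\alpha$.

The purpose of the construction is as follows. A layer whose gains are close to $\pm1$ passes on the size of an increment but reduces the range of the signal. A long step cannot pass through all the layers in this way. Some layer must absorb part of it, and by (4.5) this consumes products in proportion to the square of the step.

A carefully chosen step can also create a large product, if it starts where some $y$ is nearly zero. The separation of the thresholds confines this effect to one cell per layer, and the averaging limits its influence.

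**4.2. The linear program.** Let $W$ be the block matrix whose $(i,i-1)$ block is $ee^T/K$ for $i=2,\dots,L+1$, with all other blocks zero. Let $b$ be the indicator vector of the first layer, and let $h$ be the vector of thresholds. Then (4.1) reads $\xi-\zeta=W(\xi+\zeta)+tb-h$. Increments preserve this relation if and only if

$$
\delta\zeta=G\,\delta\xi-\delta t\,(I+W)^{-1}b,\qquad G=(I+W)^{-1}(I-W).\tag{4.6}
$$

Since $K$ is a power of four, the Sylvester–Hadamard matrix of order $K$, divided by $\sqrt K$, is rational and orthogonal. Delete its constant column to obtain $V$, and put $U=\operatorname{diag}(I_K,V,\dots,V)$. Then $U^TU=I$ and $UU^T=I-WW^T$. Define

$$
A=U^T(I+W)^{-T},\qquad Z=\tfrac12(G-G^T),\qquad\hat b=U^Tb.
$$

From $G+G^T=2(I+W)^{-1}(I-WW^T)(I+W)^{-T}$ and $UU^Tb=b$ we obtain

$$
G=A^TA+Z,\qquad A^T\hat b=(I+W)^{-1}b,\qquad\|\hat b\|=\sqrt K.\tag{4.7}
$$

The variables of the linear program are $x=(x_1,x_2)$. In this subsection, numerical subscripts on $x$, $c$ and $\lambda$ denote blocks. The constraints are

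$$
\begin{aligned}
c_1&=Ax_1-\kappa\hat r\hat b=0,&\qquad c_3&=\xi^0+x_1\ge0,\\
c_2&=x_2+\kappa\hat r\hat b=0,&c_4&=\zeta^0+Zx_1+A^Tx_2\ge0.
\end{aligned}\tag{4.8}
$$

The objective gradient is $g=J^T\lambda^0$, where $\lambda^0=(\hat r\hat b,\,-\hat r\hat b,\,\zeta^0,\,\xi^0)$.

The next lemma shows that the primal-dual iteration on this problem runs two identical copies of the cascade.

**LEMMA 4.1.** *Problem (4.8) has the following properties.*

(i) *Its encoding length is $\ell^{O(P)}$, $J$ has full column rank, and the equality gradients are linearly independent. It is strictly feasible and solvable, and $\|\lambda^*\|\le r\ell^{O(P)}$ for every optimal multiplier.*

(ii) *The pair $(0,\lambda^0)$ is the trajectory point with parameter $\kappa$, and $\Lambda=\sqrt{2K}\,\hat r$.*

(iii) *Every damped sequence for $\mu=1$ that starts at $(0,\lambda^0)$ yields admissible steps of the cascade with the same lengths. Along the sequence,*

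$$
c_3=\lambda_4=\xi,\qquad c_4=\lambda_3=\zeta,\qquad c_2+\lambda_2=-(c_1+\lambda_1)=(r-t)\hat b.\tag{4.9}
$$

*Proof.* The matrix $W$ is nilpotent and $\|W\|=1$. Hence $(I+W)^{-1}=\sum_k(-W)^k$ has norm at most $L+1$, and its entries are $0$, $1$ or $\pm1/K$. The assertions about size and rank follow from this and from (4.8).

Let $z$ have the value $i\kappa\hat r$ on layer $i$, and put $\hat x=((I+W^T)z,\,-\kappa\hat r\hat b)$. Since $U^Tz=\kappa\hat r\hat b$, both equalities hold at $\hat x$. By (4.7),

$$
c_3(\hat x)=\xi^0+(I+W^T)z,\qquad c_4(\hat x)=\zeta^0-G^T\hat x_1=\zeta^0-(I-W^T)z.
$$

All these components lie between $r$ and $C\ell r$. As $\lambda^0$ is dual feasible, an optimal pair exists, and

$$
c_{\mathcal I}(\hat x)^T\lambda^*_{\mathcal I}=g^T(\hat x-x^*)\le c_{\mathcal I}(\hat x)^T\lambda^0_{\mathcal I}\le r^2\ell^{O(P)}.
$$

This bounds $\lambda^*_{\mathcal I}$. The difference $v=\lambda^*-\lambda^0$ satisfies $J^Tv=0$, so $v_1=-U^T(I+W)(v_3+Z^Tv_4)$ and $v_2=-Av_4$. This proves (i). Part (ii) follows by substitution.

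Relations (4.9) hold initially. Assume that they hold at some iterate, and let $(\Delta\xi,\Delta\zeta)$ be the increments of the cascade per unit step length. By (4.6) and (4.7), $\Delta\zeta=(A^TA+Z)\Delta\xi-(r-t)A^T\hat b$. Set

$$
\Delta x=\big(\Delta\xi,\ A\Delta\xi-(r-t)\hat b\big),\qquad\Delta\lambda=(-\Delta x_2,\ -A\Delta\xi,\ \Delta\zeta,\ \Delta\xi).
$$

The two blocks of $J^T\Delta\lambda$ are $-A^T\Delta x_2+\Delta\zeta-Z\Delta\xi$ and $-A\Delta\xi+A\Delta\xi$, and both vanish. Moreover,

$$
\Delta c_3=\Delta\xi,\qquad\Delta c_4=\Delta\zeta,\qquad\Delta c_1+\Delta\lambda_1=-(\Delta c_2+\Delta\lambda_2)=(r-t)\hat b.
$$

With (4.3), these identities show that $(\Delta x,\Delta\lambda)$ is the unique solution of (2.1). A step along it preserves (4.9). □

**4.3. Properties of the steps.** Put $\bar t=r/K$. Until the end of Lemma 4.5 we fix a finite sequence of admissible steps that takes $t$ from $0$ to $\bar t$ without exceeding $\bar t$. The *advance* of a step is $a=\delta t$. It satisfies

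$$
a/r\le\alpha\le2a/r,\qquad\sum a=\bar t,\qquad\sum\alpha\le2/K,\tag{4.10}
$$

where the sums run over all steps. Only layers $1,\dots,L$ are considered, and quantities without a superscript refer to the state before the step.

Call a cell *regular* if $y\ge s/2$. By (4.2), the inputs in a layer are at least $s$ apart. Since $y\ge|u|$, at most one cell in each layer is not regular.

We shall also use the implication

$$
w\ge1\ \Longrightarrow\ w^+\le w.\tag{4.11}
$$

It holds because the positive numbers $\xi^+/\xi$ and $\zeta^+/\zeta$ then have sum at most two, by (4.3).

The first estimate shows that increments are hardly amplified on their way through the cascade.

**LEMMA 4.2.** *There is a constant $C_1\ge1$, depending only on $\kappa$, such that in every step and every cell*

$$
|\delta u|\le2a,\qquad|\delta y|\le C_1a,\qquad|\rho|\le C_1a.
$$

*In a regular cell, $|\rho|\le C_1a/K$.*

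*Proof.* Consider a layer in which $|\delta u|\le2a$ at every step. We first show that its outputs never fall below $1/(8r)$. This is true initially, and there are three cases for a step.

- If $y\le1/(2r)$, then $w\le\frac12$, and (4.4) gives $\delta y\ge-2r\alpha+\alpha/y\ge0$.
- If $y>1/(2r)$ and $\alpha\le y/(4r)$, then $\delta y\ge-y/2-\alpha y/2$ because $w\le y^2/4$. Hence $y^+\ge y/4>1/(8r)$.
- If $\alpha>y/(4r)$, then $yy^+\ge\zeta\xi^++\xi\zeta^+=(2-\alpha)w+\alpha\ge\alpha$. Hence $y^+>1/(4r)$.

It follows that $2\alpha/y\le32a$ in every cell, while $2\alpha/y\le8a/K$ in a regular cell. If $w<1$, then $|\delta y|\le34a$, and (4.5) gives $w^+\le1+Ca^2$. With (4.11), this shows that $w\le C\bar t^{\,2}$ at all times. Consequently

$$
2\alpha w/y\le\alpha\sqrt w\le Ca/K.
$$

The stated bounds on $\rho$ and $\delta y$ follow for this layer, with a constant that does not depend on the layer.

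At most one cell is not regular, so the mean of $|\rho|$ over the layer is at most $2C_1a/K$. Thus $|\delta Y_i|\le|\delta Y_{i-1}|+2C_1a/K$. Since $\delta Y_0=a$ and $2C_1L\le K$, induction on $i$ gives $|\delta u|\le2a$ in every layer. □

Define $d_0=K^3/r$. If $a\ge d_0$, then $\alpha\le2a^2/K$. In that case (4.4), (4.5) and Lemma 4.2 show that every regular cell satisfies

$$
w-w^+\ge\tfrac14(1-|\sigma|)(\delta u)^2-Ca^2/K.\tag{4.12}
$$

Next we bound the total amount by which the products can fall. For $d>0$ let

$$
S(d)=\sum_{a\ge d}a^2,\qquad\theta(d)=(C_1d)^2.
$$

The *$d$-loss* of a cell in a step is the amount by which $\max\{w,\theta(d)\}$ decreases, or zero if it does not decrease.

**LEMMA 4.3.** *For each layer and each $d>0$, the sum of the $d$-losses over all its cells and all steps is at most $C(K+S(d))$.*

*Proof.* The quantity $\max\{w,\theta(d)\}$ starts at most $\kappa$ above its least possible value. It therefore suffices to bound the sum of its increases. By (4.4), (4.5) and Lemma 4.2, any one increase is at most $\alpha+Ca|\rho|$. A step with $a\ge d$ thus contributes at most $K\alpha+Ca^2$ for the whole layer.

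Suppose that an increase occurs in a step with $a<d$. Then $w^+>\theta(d)$, and $w<1$ by (4.11). Since $y^+\ge2\sqrt{w^+}>2C_1d$ and $|\delta y|\le C_1a$, we have $y\ge a$. Hence $a|\rho|\le2\alpha a/y\le2\alpha$, and the increase is at most $C\alpha$.

Summing and using (4.10), we find that the increases total at most $C+CS(d)$. □

Put $\beta=80C_1B$ and $\eta=1/(20\beta)$. Layer $i$ is called *soft* if the mean of $1-|\sigma|$ over its cells is at least $\eta$. It is called *inflated* if one of its cells has $y\ge\beta h_i$. Every long step must reach a layer of one of these two kinds.

**LEMMA 4.4.** *For every step with $a\ge d_0$ there is a layer $i\le L$ that is soft or inflated and satisfies*

$$
h_i\ge a/20,\qquad Y_{i-1}\le2h_i,\qquad|\delta Y_{i-1}|\ge a/2.\tag{4.13}
$$

*Proof.* Let $i_0$ be the first index with $h_{i_0}\le a/8$. Since $d_0\le a\le\bar t$, we have $2\le i_0\le L-2$ and $h_{i_0+2}>(3/4)^3a/8>a/20$. By (4.2), the thresholds of layer $i$ lie in $[h_i,\,h_i+2a/K]$.

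Assume that the lemma is false. We show by induction that, for $1\le i\le i_0+2$,

$$
Y_i\le|Y_{i-1}-h_i|+\tfrac1{10}h_i\le\tfrac32h_{i+1},\qquad|\delta Y_i|\ge|\delta Y_{i-1}|-C\eta a\ge\tfrac12a.\tag{4.14}
$$

Conditions (4.13) hold for $i=1$, and (4.14) for one layer implies (4.13) for the next. At each stage, therefore, layer $i$ satisfies (4.13) and is neither soft nor inflated.

The mean of $y-|u|=y(1-|\sigma|)$ is then at most $\beta h_i\eta=h_i/20$. Also $2a/K\le h_i/20$ and $|Y_{i-1}-h_i|\le h_i$. This proves the first half of (4.14).

For the second half, suppose first that the inputs of the layer are all positive or all negative. Averaging (4.4) gives

$$
|\delta Y_i\mp\delta Y_{i-1}|\le C\eta a,\tag{4.15}
$$

with the upper sign for positive inputs. Otherwise every input satisfies $|u|\le2a/K$. A cell with $|\sigma|\ge\frac12$ then has $y\le4a/K$, and $y^+\ge|u^+|$ gives $\delta y\ge|\delta Y_{i-1}|-6a/K$. There are at most $2\eta K$ other cells, each with $|\delta y|\le C_1a$. In both cases $|\delta Y_i|\ge|\delta Y_{i-1}|-C\eta a$. Since $\delta Y_0=a$ and $CL\eta\le\frac12$, the induction is complete.

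For $i=i_0,\,i_0+1,\,i_0+2$ we now have $Y_i<a/2\le|\delta Y_i|$. As $Y_i^+>0$, these three increments are positive. By (4.15), neither layer $i_0+1$ nor layer $i_0+2$ can have all its inputs negative. Hence $Y_{i_0}\ge h_{i_0+1}$ and $Y_{i_0+1}\ge h_{i_0+2}$. But (4.14) then gives

$$
Y_{i_0+1}\le\big(\tfrac32-1+\tfrac1{10}\big)h_{i_0+1}<\tfrac34h_{i_0+1}=h_{i_0+2},
$$

which is a contradiction. □

**4.4. The number of iterations.** The losses forced by Lemma 4.4 can now be compared with the bound of Lemma 4.3. The comparison is made at a scale at which longer steps contribute little and shorter steps do not contribute too much.

**LEMMA 4.5.** *The advances satisfy $\sum a^2\le CK^2r^{2/P}$.*

*Proof.* The steps with $a<d_0$ contribute at most $d_0\bar t=K^2$, so we may assume that $S(d_0)>0$. Choose an integer $j\ge0$ that maximizes $\Gamma^jS(B^jd_0)$, and put $d=B^jd_0$ and $S=S(d)$. Then $d\le\bar t$, and

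$$
S(Bd)\le S/\Gamma,\qquad S(d/B)\le\Gamma S+K^2,\qquad S(d_0)\le(d/d_0)^{1/P}S\le r^{2/P}S.\tag{4.16}
$$

The term $K^2$ covers the case $j=0$. The steps with $d\le a<Bd$ have $\sum a^2\ge S/2$. Assign each of them to a layer provided by Lemma 4.4, and consider those assigned to layer $i$.

*Steps at which the layer is soft.* The $(d/B)$-loss of a cell is at least $w-w^+-C_1^2a^2/B^2$. By (4.12) and (4.13), the sum of these losses over the regular cells is at least

$$
\Big(\frac{\eta K-1}{16}-C-\frac{C_1^2K}{B^2}\Big)a^2\ge\frac{B^2a^2}{C}.
$$

Here we have used $\eta K=B^2/(1600C_1)$ and $K/B^2=B$. By Lemma 4.3 and (4.16), these steps have $\sum a^2\le C(K^2+\Gamma S)/B^2$.

*Steps at which the layer is inflated.* Some cell has $y\ge\beta h_i\ge4C_1Bd$, while $|u|\le2h_i$ by (4.2) and (4.13). This cell is regular, its gain satisfies $|\sigma|\le\frac12$, and

$$
w\ge\tfrac3{16}y^2\ge3\theta(Bd).
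$$

By (4.12), $w-w^+\ge a^2/64$. Since $\theta(Bd)\ge a^2$, the $Bd$-loss of the cell is at least $a^2/64$. By Lemma 4.3 and (4.16), these steps have $\sum a^2\le C(K+S/\Gamma)$.

Adding over the $5\ell$ layers and using $B\ge\Gamma=\ell^2$, we obtain

$$
\frac S2\le C\ell\Big(\frac{K^2+\Gamma S}{B^2}+K+\frac S\Gamma\Big)\le C\Big(K^2+\frac S\ell\Big).
$$

For large $\ell$ this forces $S\le CK^2$. The last inequality of (4.16) completes the proof. □

The main result follows from the Cauchy–Schwarz inequality.

**THEOREM 4.6.** *Fix rational numbers $\kappa>1$ and $\mu>0$, and let $0<\epsilon\le1$. There are strictly feasible, solvable linear programs, with $\Lambda$ arbitrarily large and encoding length $(\log\Lambda)^{O(1/\epsilon)}$, that have the following property. Every damped sequence for $\mu$ that starts at the trajectory point with parameter $\kappa\mu$ satisfies*

$$
\|c_{\mathcal E}(x_k)+\mu\lambda_{k,\mathcal E}\|>\tfrac12(\kappa-1)\Lambda\mu=\tfrac12\|F^\mu(x^0,\lambda^0)\|\qquad\text{for all }k\le\Lambda^{2-\epsilon}.\tag{4.17}
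$$

*Proof.* Take problem (4.8) with $P=\lfloor2/\epsilon\rfloor+1$. Its size and solvability are given by Lemma 4.1. By (4.9), the left side of (4.17) equals $(1-t_k/r)(\kappa-1)\Lambda$ while $t_k<\bar t$, so the inequality holds at those iterates.

Suppose that $T$ is the first index with $t_T\ge\bar t$. Shorten the last step so that $t_T=\bar t$. The shortened step is admissible, since the increments are proportional to $\alpha$. By Lemma 4.5,

$$
T\ge\frac{(\sum a)^2}{\sum a^2}\ge\frac{r^{2-2/P}}{CK^4}.
$$

Now $r=2^\ell$, $K=\ell^{6P}$, $\Lambda\le C\sqrt K\,r$ and $2/P<\epsilon$. Hence $T>\Lambda^{2-\epsilon}$ when $\ell$ is large. □

With $\epsilon=1$, the theorem gives more than $2^\ell$ iterations on problems of encoding length $\ell^{O(1)}$.

For descent methods, the starting point need not lie exactly on the trajectory.

**COROLLARY 4.7.** *For each problem of Theorem 4.6 and each $\nu>0$, there is a neighborhood of $(x^0,\lambda^0)$ such that (4.17) holds for every damped sequence that starts in it, has $\alpha_k\le1$, and does not increase $M$. In particular, this applies to the line search (2.2).*

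*Proof.* Otherwise there are such sequences whose starting points tend to $(x^0,\lambda^0)$ and which violate (4.17) at one common index $k\le\Lambda^{2-\epsilon}$. Their iterates lie in a compact level set of $M$, on which the solution of (2.1) is continuous. Along a subsequence, the first $k$ iterates and step lengths converge. After steps of length zero are deleted, the limit is a damped sequence from $(x^0,\lambda^0)$ that contradicts Theorem 4.6. □

## 5. Discussion and further research.

The bound of Theorem 3.1 is obtained by dividing the initial excess of the merit function by a constant decrease per iteration. Theorem 4.6 shows that this simple estimate has the correct exponent in $\Lambda$. This is so even for linear programs of polylogarithmic size, and even if all step lengths are chosen with full knowledge of the problem. The worst case therefore cannot be repaired by changing $\nu$, by an exact or nonmonotone search, by a filter, or by another merit function.

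An improvement must come from another part of the method. One possibility is the gradual reduction of Theorem 3.2. Another is to weight the penalty more heavily. Multiplying the equality constraints by an upper bound on $\|\lambda^*_{\mathcal E}\|$ gives $\Lambda\le1+\sqrt m$, by (2.5), and Theorem 3.1 then gives $O(m)$ iterations. The examples show that the balance between penalty and barrier can decide whether the inner iteration is polynomial. They say nothing about typical problems.

Some questions are left open. The construction uses the exact symmetry (4.9), and we have no estimate of the size of the neighborhood in Corollary 4.7. We do not know whether the factor $\Lambda^{-\epsilon}$ can be replaced by a negative power of $\log\Lambda$. Finally, the analysis does not cover separate primal and dual step lengths, corrector steps, the resetting of the multipliers mentioned in [9, section 4.4], or the shifted constraints of [11].
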